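# Stable Blankets and the Limits of Learned Regression in Linear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable blanket of Pfister et al. is the most predictive subset of predictors that is stable under interventions. When the coefficients of a linear causal model are known, it can be beaten by an arbitrarily large factor, because an intervention can be subtracted from a child of the response. We determine how much of this gain can be learned. We consider acyclic linear models without hidden variables, with bounded, positive and continuous noise densities, and with random shifts of unrestricted size on a fixed set of predictors. For every finite training sample size $n$, no procedure that predicts one test point at a time has a smaller worst-case risk than the stable blanket, except on a null set of coefficients. For batches of $m$ test points, we prove the lower bound $(v_1+\dots+v_m)/m$ in the same sense. Here $v_i$ is the risk obtained from the parents of the response and those non-intervened children whose parents can be cut off from the interventions by fewer than $i$ vertices. For Gaussian noise, bounded training shifts and no intervention upstream of the response, an explicit estimator attains this bound up to $O(n^{-1/2})$. Under the same assumptions, we find the exact limiting risk for shifts with a regular density on the scale $\sqrt n$, where the gain starts to disappear.

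## 1 Introduction

A regression fitted under some experimental conditions is often used under others. If the conditions differ by interventions in a causal model, the causal graph indicates which predictors remain reliable. Pfister et al. (2021) make this precise with the *stable blanket* $\operatorname{SB}_I(Y)$. One deletes the intervened children of the response $Y$ together with their descendants, and takes the Markov blanket of $Y$ in what remains. By their Theorem 3.5, no intervention stable subset of the predictors has a smaller squared error.

That theorem compares subsets. We ask how far it can be improved by arbitrary procedures, which may be nonlinear, may know the graph and may inspect unlabeled test data, but have to learn the coefficients from a finite sample.

### 1.1 Selection and cancellation

Consider the model
$$Y:=\varepsilon^0,\qquad X^1:=\alpha Y+\varepsilon^1+I,\qquad X^2:=cY+\theta X^1+\varepsilon^2,\tag{1.1}$$
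with independent standard Gaussian noise and an independent shift $I$. The stable blanket is empty and has risk $1$. However, $S=X^2-\theta X^1$ does not involve $I$, and the predictor $cS/(1+c^2)$ has risk $1/(1+c^2)$ in every environment.

Pooled least squares approaches this predictor under strong interventions. If $I$ is centered with variance $s^2$, the best linear predictor is
$$\frac{cS+\alpha X^1/(1+s^2)}{1+c^2+\alpha^2/(1+s^2)}\longrightarrow\frac{cS}{1+c^2}\qquad(s\to\infty).$$
In particular, its coefficients outside the stable blanket need not vanish, contrary to Corollary 3.7 in the arXiv version of Pfister et al.

Deleting a variable can be done exactly, whereas cancelling it requires the exact value of $\theta$. An estimate $\hat\theta$ leaves the error $(\hat\theta-\theta)I$, which is unbounded over environments. This rules out the plug-in predictor, but other procedures might recognize a large shift or re-estimate $\theta$ from the test predictors. We quantify what such procedures can achieve.

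### 1.2 Related work

Worst-case optimality of invariant subsets goes back to Rojas-Carulla et al. (2018). Liu et al. (2023, Theorem 4.1) give a sufficient graphical condition for minimax optimality, which excludes graphs such as (1.1). The closest work is Kühne et al. (2026). They give conditions under which the stable blanket is worst-case optimal among all measurable predictors, and show by examples that these cannot in general be dropped. Their optimality results concern population predictors, and they set aside the extrapolation needed for learning. In our linear setting, the lower bound for learned predictors needs no graphical condition.

Cancellation is due to Subbaswamy and Saria (2018) and underlies the graph surgery estimator of Subbaswamy et al. (2019). Rothenhäusler et al. (2021) study protection against shifts of bounded strength. Christiansen et al. (2022) and Kostin et al. (2025) prove limits to generalization that stem from a lack of identifiability. In our setting the cancelling predictor is identified, and the obstruction is the finite sample.

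Chen and Bühlmann (2021) analyze the use of unlabeled test data in linear causal models. Finite-sample results are available for linear regression under covariate shift (Lei et al., 2021) and for choosing among invariant models with labeled test data (Kostin et al., 2026).

Several of our tools are classical. The translation argument follows the Hájek–Le Cam convolution theorem (van der Vaart, 1998, Chapter 8). The link between ranks and disjoint paths is as in Sullivant et al. (2010). Inflating variances by leverage is standard in calibration (Brown, 1982). The sign change in Proposition 3.6 is related to label flipping in domain adaptation (Wu et al., 2023).

### 1.3 Contributions

For linear models with unrestricted shifts (Setting 1), we grade the children of $Y$ by minimum vertex cuts. This yields a lower bound for every procedure, every sample size and almost all coefficients. It shows that the stable blanket cannot be beaten on single test points.

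For Gaussian noise, bounded training shifts and no intervention upstream of $Y$, we prove that the bound is asymptotically exact for every batch size, and we compute the transition at shift size $\sqrt n$. With two training environments and faithfulness, the bound is also attained without knowledge of the graph.

### 1.4 Outline

Section 2 fixes the setting. Section 3 states the lower bounds, and Section 4 gives the matching method. Section 5 discusses the scope of the results. The proofs are collected in Appendix A.

## 2 Multi-environment regression with learned predictors

Write $W^0=Y$ and $W^j=X^j$ for $j=1,\dots,d$. Every vertex counts as its own descendant.

**Setting 1 (linear model with shift environments).** Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{0,\dots,d\}$, and let $T\subseteq\{1,\dots,d\}$ be a non-empty set of *targets*. An environment is any distribution $Q$ on $\mathbb R^T$. Let $P_{b,Q}$ be the law given by
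$$W^j:=\sum_{k\in\operatorname{PA}(j)}b_{jk}W^k+\varepsilon^j+I^j\,\mathbf 1_{\{j\in T\}},\qquad I\sim Q.$$
The variables $I,\varepsilon^0,\dots,\varepsilon^d$ are independent. Each $\varepsilon^j$ has mean zero, finite variance $\sigma_j^2$, and a bounded, positive, continuous density $g_j$.

The training data $\mathcal D$ are $n$ independent copies of $(E,X,Y)$. The label $E$ has a fixed law on a finite set, and $(X,Y)\sim P_{b,Q_e}$ given $E=e$, for fixed environments $Q_e$. Independently, $m$ test points are drawn i.i.d. from $P_{b,Q}$ and stacked as $(\mathbf X,\mathbf Y)$.

**Definition 2.1 (procedures and risk).** A *procedure* is a measurable map $(\mathcal D,\mathbf X)\mapsto\widehat{\mathbf Y}\in\mathbb R^m$. It may depend on $\mathcal G$, $T$, the $g_j$ and the $Q_e$. Its risk and worst-case risk are
$$R(b,Q)=\tfrac1m\,\mathbb E\|\widehat{\mathbf Y}-\mathbf Y\|^2,\qquad R^*(b)=\sup_Q R(b,Q).$$

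Ordinary regression methods, including stabilized regression, are covered by $m=1$. "Almost every $b$" refers to Lebesgue measure on the edge coefficients.

Let $C=\operatorname{CH}(Y)\setminus T$ be the set of non-intervened children. If $b$ is known, one can compute from $X$ the variables
$$S^0=\sum_{k\in \operatorname{PA}(0)} b_{0k}X^k=Y-\varepsilon^0,\qquad S^j=X^j-\sum_{k\in\operatorname{PA}(j)\setminus\{0\}}b_{jk}X^k=b_{j0}Y+\varepsilon^j\quad(j\in C).$$
For $C'\subseteq C$, define
$$v(C')=\mathbb E\operatorname{Var}\big(Y\mid S^0,(S^j)_{j\in C'}\big).$$
This equals $\mathbb E\operatorname{Var}(\varepsilon^0\mid (b_{j0}\varepsilon^0+\varepsilon^j)_{j\in C'})$, so it does not depend on the environment. For Gaussian noise,
$$v(C')=\Big(a_0+\sum_{j\in C'}a_j\Big)^{-1},\qquad a_0=\sigma_0^{-2},\quad a_j=b_{j0}^2\sigma_j^{-2}.\tag{2.1}$$

Cancellation with known coefficients has risk $v_\infty=v(C)$. Let $C_{\rm SB}$ consist of the children of $Y$ that do not descend from an intervened child. Given the stable blanket, $Y$ has density proportional to $g_0(y-S^0)\prod_{j\in C_{\rm SB}}g_j(S^j-b_{j0}y)$. The stable blanket therefore has risk $v_{\rm SB}=v(C_{\rm SB})$. Model (1.1) shows that $v_{\rm SB}/v_\infty$ is unbounded.

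## 3 Graded blankets

Whether a child can be used depends on the number of directions in which the interventions can move its parents.

**Definition 3.1 (graded blankets).** For $j\in C$, let $r_j$ be the largest number of vertex-disjoint directed paths from $T$ to $\operatorname{PA}(j)$, with paths of length zero allowed. The *$i$-th graded blanket* consists of $S^0$ and the $S^j$ with $j\in C_i=\{j\in C:r_j<i\}$. We write
$$v_i=v(C_i),\qquad \bar v_m=\frac{v_1+\dots+v_m}{m}.$$

By Menger's theorem, $r_j$ is the smallest number of vertices that meet all directed paths from $T$ to $\operatorname{PA}(j)$. The set $C_1$ consists of the children that descend from no target. Hence $C_1\subseteq C_{\rm SB}$ and $v_1\ge v_{\rm SB}$. At the other end, $v_i=v_\infty$ for $i>|T|$.

We call $Y$ *unshifted* if no target is an ancestor of $Y$.

**Theorem 3.2 (lower bound).** *Assume Setting 1 with $Y$ unshifted. For all $n$ and $m$ and every procedure,*
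$$R^*(b)\ge \bar v_m(b)\qquad\text{for almost every }b.$$

An exceptional set is unavoidable, since a procedure may guess one value of $b$. The bound does not decrease with $n$, and it applies within every neighborhood of coefficients, however small.

The proof gives the test points shifts of very different magnitudes. A tiny change in the coefficients of child $j$ can then alter its equation freely at the $r_j$ most shifted points, while hardly affecting any other data. At the $i$-th most shifted point, only the children with $r_j<i$ remain informative.

In the remaining graphs, no procedure has bounded risk.

**Proposition 3.3 (upstream targets).** *Assume Setting 1 and let some target be an ancestor of $Y$. For all $n$ and $m$ and every procedure, $R^*(b)=\infty$ for almost every $b$.*

**Corollary 3.4 (optimality of the stable blanket).** *Assume Setting 1. Let $m=1$ or, more generally, $m\le r_j$ for all $j\in C\setminus C_{\rm SB}$. For every $n$ and every procedure, $R^*(b)\ge v_{\rm SB}(b)$ for almost every $b$. If $T\subseteq\operatorname{CH}(Y)$, a consistent regression on the stable blanket attains this bound as $n\to\infty$.*

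**Example 3.5 (parallel paths and bottlenecks).** In (1.1), replace $X^1$ by $r$ intervened children of $Y$, each a parent of the non-intervened child. Then
$$\bar v_m=\frac1{1+c^2}+\min\Big\{1,\frac rm\Big\}\,\frac{c^2}{1+c^2}.$$
With at most $r$ test points, no procedure beats the prediction $0$ in worst-case risk, outside a null set of coefficients. If the $r$ targets reach that child only through a single mediator that is not a child of $Y$, the formula holds with $r$ replaced by $1$. The two graphs have the same $v_{\rm SB}$ and the same $v_\infty$.

### 3.1 Interventions that change mechanisms

The benefit of a batch can disappear if the interventions may depend on the response. Let $Y$ be unshifted, let $\operatorname{ND}$ index the predictors that descend from no target, and put $\zeta=Y-\mathbb E(Y\mid X^{\operatorname{ND}})$. Consider the test environments that replace the assignments of the targets by
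$$X^j:=\lambda\zeta+\varepsilon^j\quad(j\in T),\qquad\lambda\in\mathbb R.\tag{3.1}$$
If $T\subseteq\operatorname{CH}(Y)$, the only new edges lead from the stable blanket to the targets. Such edges are permitted in the model of Kühne et al. (2026).

**Proposition 3.6 (no gain from batches).** *Assume Setting 1 with Gaussian noise and $Y$ unshifted. For all $n$ and $m$ and every procedure, the worst-case risk over the environments (3.1) is at least $v_1(b)$ for almost every $b$.*

Regression on $X^{\operatorname{ND}}$ attains $v_1$ as $n\to\infty$, because the law of $(X^{\operatorname{ND}},Y)$ does not change.

## 4 Proposed method

We now match Theorem 3.2 under additional assumptions.

**Setting 2 (Gaussian model).** Setting 1 holds, the noise is Gaussian, $Y$ is unshifted, and the training environments $Q_e$ have bounded support.

### 4.1 Weighting children by leverage

Let $C_0=C\cup\{0\}$. For $j\in C_0$, regress $W^j$ on its parents by least squares on the pooled training data. Let $\hat b_j$, $\hat\sigma_j^2$ and $G_j$ be the coefficient vector, the mean squared residual and the unnormalized Gram matrix. Let $\mathbf Z_j$ be the $m\times|\operatorname{PA}(j)|$ matrix of test values of the parents of $j$, with the column of $Y$ replaced by zeros.

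Set $\hat S^0=\mathbf Z_0\hat b_0$, $\hat c_0=1$ and $\hat K_0=\operatorname{Id}_m$. For $j\in C$, set
$$\hat S^j=\mathbf X^j-\mathbf Z_j\hat b_j,\qquad \hat c_j=\hat b_{j0},\qquad \hat K_j=(\operatorname{Id}_m+\mathbf Z_jG_j^{-1}\mathbf Z_j^\top)^{-1},$$
where $\mathbf X^j$ is the $j$-th column of $\mathbf X$. Then compute
$$\hat\Lambda=\sum_{j\in C_0}\frac{\hat c_j^2}{\hat\sigma_j^2}\hat K_j,\qquad \widetilde{\mathbf Y}=\hat\Lambda^{-1}\sum_{j\in C_0}\frac{\hat c_j}{\hat\sigma_j^2}\hat K_j\hat S^j.\tag{4.1}$$
*Leverage-weighted regression* returns $\widetilde{\mathbf Y}$ with each entry truncated to $[-\log n,\log n]$. The matrix $\hat K_j$ suppresses child $j$ in those directions of $\mathbb R^m$ in which its cancellation is unreliable.

**Theorem 4.1 (the lower bound is attained).** *Assume Setting 2. For every $m$ and every $b$, leverage-weighted regression satisfies*
$$R^*(b)\le\bar v_m(b)+O(n^{-1/2}).$$

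In Setting 2, $\bar v_m$ is thus the exact limit of what can be learned. For $m\ge|T|$, the cost of not knowing $b$ is $m^{-1}\sum_{i\le|T|}(v_i-v_\infty)$, and more training data cannot reduce it.

### 4.2 Shifts of finite strength

Let $A=(\operatorname{Id}-(b_{jk}))^{-1}$ be the matrix of total effects, and let $A_j$ be its submatrix with rows $\operatorname{PA}(j)$ and columns $T$. Put $\Sigma_j=\mathbb E G_j/n$. For $\mathbf u\in\mathbb R^{m\times|T|}$, define
$$\Lambda(\mathbf u)=a_0\operatorname{Id}_m+\sum_{j\in C}a_j\big(\operatorname{Id}_m+\mathbf uA_j^\top\Sigma_j^{-1}A_j\mathbf u^\top\big)^{-1}.$$

**Theorem 4.2 (transition at $\sqrt n$).** *Assume Setting 2. Let $U$ have a bounded, positive, continuous density on $\mathbb R^T$. Let $Q^{(n)}$ be the law of $s_nU$, where $s_n\to\infty$ and $s_n/\sqrt n\to\rho\in[0,\infty)$. Let the $m$ rows of $\mathbf U$ be independent copies of $U$, and put*
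$$\Phi_m(\rho)=\tfrac1m\,\mathbb E\operatorname{tr}\Lambda(\rho\mathbf U)^{-1}.$$

1. *Leverage-weighted regression satisfies $\limsup_nR(b,Q^{(n)})\le\Phi_m(\rho)$ for every $b$.*
2. *Every sequence of procedures, even one that knows $Q^{(n)}$, satisfies $\limsup_nR(b,Q^{(n)})\ge\Phi_m(\rho)$ for almost every $b$.*

We have $\Phi_m(0)=v_\infty$. For almost every $b$, $\Phi_1(\rho)$ increases to $v_1$ as $\rho\to\infty$. In model (1.1) without training shifts,
$$\Phi_1(\rho)=\mathbb E\,\frac{1+\rho^2U^2}{1+c^2+\rho^2U^2}.$$

### 4.3 Unknown graph

**Corollary 4.3 (two environments suffice).** *Assume Setting 2, where $E$ takes both values in $\{0,1\}$ with positive probability and the training shift is $I=Eh$ for some $h\in\mathbb R^T$. Let $\mathcal G^+$ be $\mathcal G$ with an additional source $E$ pointing to $T$. Assume that the partial correlations of $(E,W)$ vanish exactly at the d-separations of $\mathcal G^+$. Then a procedure that knows neither $\mathcal G$ nor $T$ satisfies $R^*(b)\le\bar v_m(b)+O(n^{-1/2})$.*

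This procedure searches over graphs, and we make no claim about its running time.

## 5 Discussion

In the models studied here, restricting attention to subsets can cost an unbounded factor at the population level. It costs nothing for a learned predictor that has to withstand all shifts and sees one test point at a time. In Setting 2, the loss can be recovered with shifts smaller than $\sqrt n$ or with batches much larger than the cuts $r_j$.

Some questions remain open. For $m\ge2$, we prove sharpness in general only for Gaussian noise. Our least favorable environments have random shifts with a common random scale, and smaller classes, such as one constant shift per batch, may have a smaller value. Hidden variables and growing dimension are not covered.

## A Proofs

### A.1 Preliminaries

Call $W^j-b_j^\top W^{\operatorname{PA}(j)}$ the *residual* of $j$. The map from $W$ to the residuals has Jacobian one. The density of $P_{b,Q}$ is therefore the product of the $g_j$, $j\notin T$, and of the density of $\varepsilon^T+I$, each evaluated at the corresponding residuals.

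This density is positive and continuous in $b$. By Scheffé's lemma, the law of $\mathcal D$ is continuous in $b$ in total variation. By Fatou's lemma, $R^*$ is lower semicontinuous and hence measurable. Throughout, $\pi$ is the standard Gaussian law on the edge coefficients, and $e_i$ is the $i$-th unit vector.

Let $U$ have a bounded, positive, continuous density $q$, and let $q_s$ be the density of $sU+\varepsilon^T$. As $s\to\infty$, $s^{|T|}q_s(su)=\mathbb E\,q(u-\varepsilon^T/s)$ converges to $q(u)$ locally uniformly. Consequently,
$$\frac{q_s(sU+\varepsilon^T+O_P(1))}{q_s(sU+\varepsilon^T)}\to1\quad\text{in probability}.\tag{A.1}$$

**Lemma A.1 (ranks).** *We have $\operatorname{rank}A_j\le r_j$ for all $b$, with equality for almost every $b$.*

*Proof.* By the Lindström–Gessel–Viennot lemma (see Sullivant et al., 2010), a minor of $A$ is a signed sum over the systems of vertex-disjoint directed paths from its column set to its row set. Each system contributes the product of its edge coefficients. Different systems give different monomials. The minor is thus a non-zero polynomial exactly when such a system exists. ∎

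**Lemma A.2 (translations).** *For $k\in\mathbb N$, let $\omega_k$ have a positive density $p_k$ with respect to a $\sigma$-finite reference measure. Let the real variables $\xi_k,D_k$ and the vector $V_k$ be functions of $\omega_k$. Assume the following.*

1. *A subvector $b$ of $V_k$ has law $\pi$ for all $k$.*
2. *$(\xi_k,V_k)$ converges in law to $(\xi,V)$. Given $V$, the variable $\xi$ has finite variance and a density proportional to $f(\cdot,V)$, where $f$ is positive and continuous.*
3. *For every $t\in\mathbb R$ there are bijections $\tau_k$ preserving the reference measure such that $D_k\circ\tau_k=D_k$ and $\xi_k\circ\tau_k=\xi_k+t$, and, in probability,*
$$V_k\circ\tau_k-V_k\to0,\qquad \frac{p_k\circ\tau_k}{p_k}-\frac{f(\xi_k+t,V_k)}{f(\xi_k,V_k)}\to0.$$

*Then, for every Borel set $\Theta$,*
$$\liminf_k\mathbb E\big[(\xi_k-D_k)^2\mathbf 1_\Theta(b)\big]\ge\mathbb E\big[\operatorname{Var}(\xi\mid V)\mathbf 1_\Theta(b)\big].$$

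*Proof.* Pass to a subsequence that attains the lower limit and along which $(D_k,\xi_k,V_k)$ converges in law to $(D,\xi,V)$, with $D\in[-\infty,\infty]$. Fix $t$ and put $L_k=p_k\circ\tau_k/p_k$. For bounded continuous $\psi$, a change of variables gives
$$\mathbb E[\psi(D_k,\xi_k+t,V_k\circ\tau_k)L_k]=\mathbb E\,\psi(D_k,\xi_k,V_k).$$
The $L_k$ are non-negative with mean one, and their limit in law also has mean one. They are therefore uniformly integrable, and
$$\mathbb E\Big[\psi(D,\xi+t,V)\frac{f(\xi+t,V)}{f(\xi,V)}\Big]=\mathbb E\,\psi(D,\xi,V).$$
This is an equality of measures, so it extends to all Borel $\psi\ge0$.

Let $\bar f(\cdot,V)$ be the conditional density of $\xi$. For Borel $\chi\ge0$, choose $\psi(D,y,V)=\chi(D,y,V)\bar f(y-t,V)$. Then
$$\mathbb E[\chi(D,\xi+t,V)\bar f(\xi+t,V)]=\mathbb E[\chi(D,\xi,V)\bar f(\xi-t,V)].$$
Integrating over $t$ yields $\mathbb E\int\chi(D,y,V)\bar f(y,V)\,dy=\mathbb E\,\chi(D,\xi,V)$. Thus $\xi$ and $D$ are independent given $V$, and $\mathbb E[(\xi-D)^2\mid V]\ge\operatorname{Var}(\xi\mid V)$.

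Finally, $\min\{(\xi-D)^2,M\}$ is bounded and continuous. The indicator $\mathbf 1_\Theta$ can be approximated in $L^1(\pi)$ by bounded continuous functions, and the error does not depend on $k$. The expectations of the truncated loss times $\mathbf 1_\Theta(b)$ therefore converge. Let $M\to\infty$. ∎

**Lemma A.3 (Steinhaus-type overlap).** *Let $\Theta$ be a compact set of positive measure inside an open ball on which the maps $\phi_k$ converge to the identity in $C^1$. For all large $k$, some $b\in\Theta$ satisfies $\phi_k(b)\in\Theta$.*

*Proof.* Choose an open set $O\supseteq\Theta$ with $|O|<\frac32|\Theta|$. For large $k$, the map $\phi_k$ is injective, $\phi_k(\Theta)\subseteq O$, and $|\phi_k(\Theta)|>\frac12|\Theta|$. Hence $\phi_k(\Theta)$ meets $\Theta$. ∎

### A.2 Proof of Theorem 3.2

*Step 1: separated scales.* Draw $b\sim\pi$. Fix integers $\nu_1>\dots>\nu_m\ge1$, and give test point $\ell$ the shift $k^{\nu_\ell}U_\ell$, where the $U_\ell$ are independent standard Gaussian vectors. We let $k\to\infty$.

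Fix $i\le m$ and $j\in C\setminus C_i$, so that $r_j\ge i$. Since $Y$ is unshifted, row $\ell$ of $\mathbf Z_j$ equals $k^{\nu_\ell}(A_jU_\ell)^\top$ plus a term that does not depend on $k$. Let $\Xi_j$ consist of the first $i$ rows of $\mathbf Z_j$, with row $\ell$ divided by $k^{\nu_\ell}$. By Lemma A.1, $\Xi_j$ converges almost surely to a matrix of full row rank. Using the Moore–Penrose inverse, define
$$\gamma_j=k^{-\nu_i}\,\Xi_j^+e_i.$$
This is a function of $\mathbf X$, and its coordinate belonging to $Y$ is zero. For large $k$, the first $i$ entries of $\mathbf Z_j\gamma_j$ are $(0,\dots,0,1)$. Entry $\ell>i$ is $O(k^{\nu_\ell-\nu_i})$. Hence, almost surely,
$$\gamma_j\to0,\qquad \mathbf Z_j\gamma_j\to e_i.\tag{A.2}$$

*Step 2: moving one response.* Let $\omega_k=(b,\mathcal D,\mathbf X,\mathbf Y)$. The reference measure is Lebesgue measure, with counting measure for the labels. Let $\tau_k$ act by
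$$Y_i\mapsto Y_i+t,\qquad b_j\mapsto b_j-t\,b_{j0}\gamma_j\quad(j\in C\setminus C_i).$$
For fixed $(\mathcal D,\mathbf X,(b_{j0})_j)$, this translates the remaining coordinates. It therefore preserves the reference measure and the prediction $\widehat{\mathbf Y}$. The factors of the joint density change as follows.

- The density of $(b,\mathcal D)$ is positive, continuous and the same for all $k$. Since $\gamma_j\to0$, its ratio tends to one.
- For $j\in C\setminus C_i$, the test residuals change by $tb_{j0}(\mathbf Z_j\gamma_j-e_i)$. By (A.2), the ratio tends to one.
- The residuals of the targets change only at point $i$, and by $O_P(1)$. By (A.1), the ratio tends to one.
- The factors for $j\in C_i\cup\{0\}$ have the exact ratio $f(Y_i+t,V_k)/f(Y_i,V_k)$, where
$$V_k=\big(b,S_i^0,(S_i^j)_{j\in C_i}\big),\qquad f(y,V_k)=g_0(y-S_i^0)\prod_{j\in C_i}g_j(S_i^j-b_{j0}y).$$
- All other factors are unchanged.

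The law of $(Y_i,V_k)$ does not depend on $k$, and the conditional density of $Y_i$ is proportional to $f$. Moreover, $\tau_k$ changes $V_k$ only in the subvector $b$, by an amount tending to zero. Lemma A.2 with $\xi_k=Y_i$ and $D_k=\widehat Y_i$ gives
$$\liminf_k\mathbb E\big[(\widehat Y_i-Y_i)^2\mathbf 1_\Theta(b)\big]\ge\int_\Theta v_i\,d\pi.\tag{A.3}$$

*Step 3: a single environment.* Let $Q_{k,J}$ be the law of $k^\nu U$, where $U$ is standard Gaussian and $\nu$ is independent and uniform on $\{1,\dots,J\}$. The $m$ test exponents are distinct with probability at least $1-m^2/J$. For each of the finitely many distinct tuples, relabel the test points and average (A.3) over $i$. This gives
$$\int_\Theta R^*\,d\pi\ge\liminf_k\int_\Theta R(b,Q_{k,J})\,d\pi(b)\ge\Big(1-\frac{m^2}J\Big)\int_\Theta\bar v_m\,d\pi.$$
Let $J\to\infty$ and take $\Theta=\{R^*<\bar v_m\}$. Since $\bar v_m\le\sigma_0^2$, it follows that $\pi(\Theta)=0$. ∎

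### A.3 Proof of Proposition 3.3

Let $\ell\in T$ be an ancestor of $Y$. Then $A_{0\ell}$ is a non-zero polynomial in $b$. If the claim fails, there are $M\in(0,\infty)$ and a compact set $\Theta$ of positive measure on which $R^*\le M$ and $A_{0\ell}\ne0$.

Let $\phi_s$ multiply all $b_{0k}$ by $1+s$ and divide all $b_{j0}$ by $1+s$. If $(X,Y)\sim P_{b,Q}$, then $(X,(1+s)Y)$ follows the model with coefficients $\phi_s(b)$ and environment $Q$, except that $\varepsilon^0$ is multiplied by $1+s$. Compare the law of $(\mathcal D,\mathbf X,(1+s)\mathbf Y)$ under $(b,Q)$ with that of $(\mathcal D,\mathbf X,\mathbf Y)$ under $(\phi_s(b),Q)$. Their total variation distance tends to zero as $s\to0$, uniformly in $Q$ and $b\in\Theta$.

By Lemma A.3, we can fix $s>0$ and $b$ such that this distance is at most $1/4$ and $b,\phi_s(b)\in\Theta$. Put $\kappa=2\sqrt{mM}$. Under $(b,Q)$, Markov's inequality gives
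$$\mathbb P(|\widehat Y_1-Y_1|>\kappa)\le\tfrac14,\qquad \mathbb P(|\widehat Y_1-(1+s)Y_1|>\kappa)\le\tfrac12.$$
Hence $\mathbb P(|Y_1|\le2\kappa/s)\ge1/4$ for every $Q$. This is false for a sufficiently large constant shift of $\ell$. ∎

### A.4 Proof of Corollary 3.4

Every $j\in C\setminus C_{\rm SB}$ has $r_j\ge1$, so $m=1$ is a special case of the general condition. That condition gives $C_i\subseteq C_{\rm SB}$ for all $i\le m$, and hence $\bar v_m\ge v_{\rm SB}$. Apply Theorem 3.2 or Proposition 3.3.

If $T\subseteq\operatorname{CH}(Y)$, neither $Y$ nor any member of the stable blanket descends from a target. Their joint law is then the same in all environments. An $L^2$-consistent regression, which exists by Stone (1977), satisfies $R^*(b)\to v_{\rm SB}(b)$. ∎

### A.5 Proof of Proposition 3.6

The variable $\zeta$ is $\mathcal N(0,v_1)$ and independent of $X^{\operatorname{ND}}$. In environment (3.1), each descendant $k$ of $T$ satisfies
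$$X^k=\lambda\mu_k(b)\zeta+X_\circ^k,$$
where $X_\circ$ is the solution for $\lambda=0$. The polynomial $\mu_k$ sums the products of coefficients over the directed paths from $T$ to $k$ that contain no second target. It is non-zero.

For each $j\in C\setminus C_1$, choose a parent $k(j)$ that descends from $T$. Let $\phi_\lambda(b)$ add $2b_{j0}/(\lambda\mu_{k(j)}(b))$ to $b_{j,k(j)}$ for each such $j$. This changes neither the law of $(X^{\operatorname{ND}},Y)$ nor $v_1$.

Suppose that the claim fails. Then, for some $\kappa>0$, the worst-case risk is at most $v_1-\kappa$ on a compact set $\Theta$ of positive measure. We may assume that $\Theta$ lies in an open ball on whose closure no $\mu_{k(j)}$ vanishes.

Draw $(X,Y)$ under $(b,\lambda)$ and set $Y'=Y-2\zeta$. We compare the law of $(X,Y')$ with the model $(\phi_\lambda(b),-\lambda)$. The marginal laws of $(X^{\operatorname{ND}},Y')$ agree by symmetry of $\zeta$. Now add the descendants of $T$ in topological order. The conditional laws of the targets agree, because both $\zeta$ and $\lambda$ change sign. The only conditional laws that differ are those of $j\in C\setminus C_1$. These are Gaussian with variance $\sigma_j^2$, and their means differ by
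$$\frac{2b_{j0}X^{k(j)}}{\lambda\mu_{k(j)}}-2b_{j0}\zeta=\frac{2b_{j0}X_\circ^{k(j)}}{\lambda\mu_{k(j)}}.$$
By the chain rule, the Kullback–Leibler divergence is $O(\lambda^{-2})$, uniformly on $\Theta$. The total variation distance, including the training data and all $m$ test points, therefore tends to zero uniformly on $\Theta$ as $\lambda\to\infty$.

For large $\lambda$, Lemma A.3 provides $b$ with $b,\phi_\lambda(b)\in\Theta$. For all real $y$ and all $M>0$,
$$\min\{(y-Y)^2,M\}+\min\{(y-Y')^2,M\}\ge\min\{2\zeta^2,M\}.$$
Adding the two risks gives $2v_1-2\kappa\ge\mathbb E\min\{2\zeta^2,M\}-M\cdot o(1)$. Since $v_1\le\sigma_0^2$, we can fix $M$ so that the expectation exceeds $2v_1-\kappa$ for all $b$. Letting $\lambda\to\infty$ gives a contradiction. ∎

### A.6 Proof of Theorem 4.1

Condition on the matrix $\mathbf I\in\mathbb R^{m\times|T|}$ of test shifts. No constant below depends on $\mathbf I$.

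*Step 1: a uniform perturbation bound.* For a matrix $F$ with $m$ rows, put $K(F)=(\operatorname{Id}+FF^\top)^{-1}$ and $H(F)=K(F)F$. Then
$$K^2+HH^\top=K,\qquad FH^\top=\operatorname{Id}-K.\tag{A.4}$$
The pair $(K,H)$ is the first block row of the orthogonal projection onto $\{(z,F^\top z):z\in\mathbb R^m\}$. In particular, $\|K\|,\|H\|\le1$.

For $\hat F=(F+N)\Gamma$, the corresponding subspace is the image of this one under $L(z,w)=(z,\Gamma^\top(w+N^\top z))$. The two projections $P,\hat P$ have equal rank, so $\|P-\hat P\|=\|(\operatorname{Id}-\hat P)P\|\le\|L-\operatorname{Id}\|$. Thus, uniformly in $F$,
$$\|K(\hat F)-K(F)\|,\ \|H(\hat F)-H(F)\|\le\|\Gamma-\operatorname{Id}\|+\|\Gamma\|\,\|N\|.\tag{A.5}$$

*Step 2: expansion of the error.* Put $c_0=1$ and $c_j=b_{j0}$ for $j\in C$. Let $\eta_j\in\mathbb R^m$ collect the test values of $\varepsilon^j$ for $j\in C$, and of $-\varepsilon^0$ for $j=0$. For $j\in C$, define
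$$\hat F_j=\mathbf Z_jG_j^{-1/2},\qquad F_j=\mathbf IA_j^\top(n\Sigma_j)^{-1/2},\qquad \Gamma_j=(n\Sigma_j)^{1/2}G_j^{-1/2},$$
$$\hat\delta_j=G_j^{1/2}(\hat b_j-b_j),\qquad \delta_j=(n\Sigma_j)^{-1/2}\sum_{\ell=1}^nW_\ell^{\operatorname{PA}(j)}\varepsilon_\ell^j,$$
where the sum runs over the training data. Then $\hat\delta_j=\Gamma_j^\top\delta_j$ and $\hat F_j=(F_j+N_j)\Gamma_j$, where $\sqrt nN_j$ is a fixed linear function of the test noise.

Write $K_j,H_j$ and $\hat K_j,\hat H_j$ for the values of $K,H$ at $F_j$ and $\hat F_j$. For $j=0$, set $K_0=\operatorname{Id}$ and omit the terms containing $H$. We have
$$\widetilde{\mathbf Y}-\mathbf Y=\hat\Lambda^{-1}\sum_{j\in C_0}\frac{\hat c_j}{\hat\sigma_j^2}\hat K_j(\hat S^j-\hat c_j\mathbf Y),$$
where $\hat S^0-\mathbf Y=\eta_0+\mathbf Z_0(\hat b_0-b_0)$ and, for $j\in C$,
$$\hat K_j(\hat S^j-\hat c_j\mathbf Y)=\hat K_j\eta_j-\hat H_j\hat\delta_j-(\hat c_j-c_j)\hat K_j\mathbf Y.$$
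Since $Y$ is unshifted, $\mathbf Y$ and $\mathbf Z_0$ are Gaussian and do not depend on $\mathbf I$.

Let $\Delta$ be the norm distance between the empirical and population second moment matrices of $W$ in the training data. Then $\mathbb E\Delta^p=O(n^{-p/2})$ for all $p$. The population matrix is positive definite. So, on the event $\mathcal A=\{\Delta\le\Delta_0\}$ with $\Delta_0$ small, the quantities $\hat b_j-b_j$, $\hat\sigma_j^2-\sigma_j^2$ and $\Gamma_j-\operatorname{Id}$ are $O(\Delta)$.

Put $\Lambda=\sum_{j\in C_0}a_jK_j=\Lambda(\mathbf I/\sqrt n)$. On $\mathcal A$, the terms with $j=0$ bound $\Lambda$ and $\hat\Lambda$ below by a fixed positive multiple of the identity. All moments of $\delta_j$ are bounded in $n$. Hence (A.5) and Hölder's inequality give
$$\widetilde{\mathbf Y}-\mathbf Y=\Lambda^{-1}\sum_{j\in C_0}\frac{c_j}{\sigma_j^2}(K_j\eta_j-H_j\delta_j)+\mathrm{rem},\qquad \mathbb E\big[\|\mathrm{rem}\|^2\mathbf 1_{\mathcal A}\mid\mathbf I\big]=O(n^{-1}).\tag{A.6}$$

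Each $\eta_j$ and each $\delta_j$ is centered with covariance $\sigma_j^2\operatorname{Id}$, and all these vectors are uncorrelated. For $\delta_j$ and $\delta_{j'}$, this holds because the noise of the later vertex in a topological order is independent of the other factors in the product. By (A.4), the leading term of (A.6) has covariance $\Lambda^{-1}(\sum_ja_jK_j)\Lambda^{-1}=\Lambda^{-1}$.

Truncation increases the absolute error at point $i$ by at most $(|Y_i|-\log n)_+$. Outside $\mathcal A$, an event of probability $O(n^{-2})$, the error is at most $\log n+|Y_i|$. Since $\operatorname{tr}\Lambda^{-1}\le m\sigma_0^2$, we obtain, uniformly in $Q$,
$$R(b,Q)\le\tfrac1m\,\mathbb E\operatorname{tr}\Lambda(\mathbf I/\sqrt n)^{-1}+O(n^{-1/2}).\tag{A.7}$$

*Step 3: the worst configuration.* Let $\Pi_j$ be an orthogonal projection of rank $\min\{\operatorname{rank}A_j,m\}$ whose range contains the columns of $F_j$. Then $K_j\succeq\operatorname{Id}-\Pi_j$, and so
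$$\Lambda\succeq a_0\operatorname{Id}+\sum_{j\in C}a_j(\operatorname{Id}-\Pi_j).$$
The $i$-th smallest eigenvalue of $a_j(\operatorname{Id}-\Pi_j)$ is $a_j\mathbf 1_{\{\operatorname{rank}A_j<i\}}$.

By Ky Fan's theorem, the eigenvalues of a sum of symmetric matrices are majorized by the sum of their similarly ordered eigenvalues (Marshall et al., 2011, Section 9.G). Since $x\mapsto1/x$ is convex,
$$\operatorname{tr}\Lambda^{-1}\le\sum_{i=1}^m\Big(a_0+\sum_{j\in C:\ \operatorname{rank}A_j<i}a_j\Big)^{-1}\le\sum_{i=1}^mv_i.\tag{A.8}$$
The last step uses Lemma A.1 and (2.1). Together with (A.7), this proves the theorem. ∎

### A.7 Proof of Theorem 4.2

Part 1 follows from (A.7) by dominated convergence.

For part 2, draw $b\sim\pi$ and fix $i\le m$. Let $\widehat{\mathbf Y}$ be the given procedure, and let $\widetilde{\mathbf Y}$ be as in (4.1). Put
$$\hat w=(\hat\Lambda^{-1})_{ii},\qquad u=\hat\Lambda^{-1}e_i/\hat w.$$
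Both are functions of $(\mathcal D,\mathbf X)$, and $u_i=1$. We apply Lemma A.2 to $\omega_n=(b,\mathcal D,\mathbf X,\mathbf Y)$ with
$$\xi_n=Y_i-\widetilde Y_i,\qquad D_n=\widehat Y_i-\widetilde Y_i,\qquad V_n=(b,\log\hat w).$$
It suffices to verify the required convergences for each fixed $b$.

By (A.5), $\hat\Lambda\to\Lambda(\rho\mathbf U)$ in probability. Hence $u=O_P(1)$ and $\hat w\to w=(\Lambda(\rho\mathbf U)^{-1})_{ii}$. By (A.6) and the central limit theorem for $(\delta_j)_j$, the limit of $\xi_n$ given $(b,\mathbf U)$ is $\mathcal N(0,w)$. Condition 2 of the lemma thus holds with $f(y,V)=\exp(-y^2/(2w))$.

Define $\tau_n$ by
$$\mathbf Y\mapsto\mathbf Y+tu,\qquad b_j\mapsto b_j-t\hat c_jG_j^{-1/2}\hat H_j^\top u\quad(j\in C).$$
Given $(\mathcal D,\mathbf X)$, this is a translation. It fixes $D_n$ and $\hat w$, adds $t$ to $\xi_n$, and changes $b$ by $O_P(n^{-1/2})$. The ratio of the prior densities tends to one. By (A.1), so does the ratio of the test factors of the targets.

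As a function of $b_j$, the training density is proportional to $\exp(-\|\hat\delta_j\|^2/(2\sigma_j^2))$. The test factor of $j\in C_0$ is proportional to $\exp(-\|\eta_j\|^2/(2\sigma_j^2))$. By (A.4), $\tau_n$ acts by
$$\hat\delta_j\mapsto\hat\delta_j+tc_j\hat H_j^\top u+o_P(1)\quad(j\in C),\qquad \eta_j\mapsto\eta_j-tc_j\hat K_ju+o_P(1)\quad(j\in C_0).$$
Expanding the squares and using (A.4) again,
$$\begin{aligned}
\log\frac{p_n\circ\tau_n}{p_n}
&=\sum_{j\in C_0}\Big[\frac{tc_j}{\sigma_j^2}u^\top(\hat K_j\eta_j-\hat H_j\hat\delta_j)-\frac{t^2a_j}2u^\top\hat K_ju\Big]+o_P(1)\\
&=t\,u^\top\hat\Lambda(\widetilde{\mathbf Y}-\mathbf Y)-\frac{t^2}2u^\top\hat\Lambda u+o_P(1)\\
&=-\frac{t\xi_n+t^2/2}{\hat w}+o_P(1).
\end{aligned}$$
This verifies condition 3.

Averaging the conclusion of Lemma A.2 over $i$ gives, for every Borel set $\Theta$,
$$\liminf_n\int_\Theta R(b,Q^{(n)})\,d\pi(b)\ge\int_\Theta\Phi_m(\rho)\,d\pi.$$
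If part 2 failed, there would be $\kappa>0$, $n_0$ and a set $\Theta$ of positive measure on which $R(b,Q^{(n)})\le\Phi_m(\rho)-\kappa$ for all $n\ge n_0$. This contradicts the last display. ∎

### A.8 Proof of Corollary 4.3

Declare a partial correlation of $(E,W)$ to be zero if its sample value is below $n^{-1/4}$ in absolute value. By a fixed rule, select a DAG with exactly these d-separations in which $E$ is a source and not a parent of $Y$. Apply leverage-weighted regression with this graph, taking the children of $E$ as targets. If no such DAG exists, predict zero.

By moment bounds, all decisions are correct with probability $1-O(n^{-2})$. Truncation makes the failure event negligible, uniformly in $Q$. It therefore suffices to prove the bound for a fixed DAG that is Markov equivalent to $\mathcal G^+$ and has $E$ as a source.

By Chickering (1995, Theorem 2), this DAG is reached from $\mathcal G^+$ by successively reversing covered edges on which the two graphs differ. An edge $k\to\ell$ is covered if the parents of $\ell$ are exactly $k$ and the parents of $k$. No edge at $E$ is reversed, so both or neither of $k,\ell$ are targets. We check that one reversal preserves Setting 2 and the middle expression in (A.8).

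Write the standardized residual of $j$ as $\beta_j^\top W$, and refit the two equations to the Gaussian law with $I=0$. This replaces $(\beta_k,\beta_\ell)$ by an orthogonal transformation of the pair and leaves the other $\beta_j$ unchanged. Every $P_{b,Q}$ is thus again a shift model with targets $T$, with a linearly transformed shift. The set of descendants of $T$ is also unchanged. Hence Setting 2 continues to hold.

The $i$-th bracket in (A.8) equals
$$\sum_{j\notin T:\ \operatorname{rank}A_j<i}(\beta_j)_0^2.$$
The columns of $A$ indexed by $T$ span $\{w:\beta_j^\top w=0\text{ for all }j\notin T\}$, and this space is unchanged. The terms with $j\notin\{k,\ell\}$ therefore stay the same.

If $k,\ell\notin T$, then on this space the coordinates $k$ and $\ell$ are linear functions of the coordinates of their common parents. So $\operatorname{rank}A_k$ and $\operatorname{rank}A_\ell$ have one common value before and after the reversal. The orthogonal transformation preserves $(\beta_k)_0^2+(\beta_\ell)_0^2$. The bracket is thus invariant, and (A.7) and (A.8) give the claim. ∎
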